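# The Minimax Regret of Differentially Private Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax regret of stochastic Combinatorial Semi-Bandits (CSB) under $\varepsilon$-Differential Privacy (DP). With $m$ base arms, super arms of size at most $K\le m/2$, horizon $T$ and $B_1$-bounded smooth rewards, it is $\tilde\Theta(B_1\Phi)$, where

$$
\Phi=\min\left\{KT,\quad (mK^2T^2)^{1/3}+\sqrt{\frac{K(m+K^2)T}{\varepsilon}},\quad \sqrt{mKT}+\frac{mK}{\varepsilon}\right\}.
$$

The last entry is the gap-free form of the guarantee of Chen et al. (2020). The middle entry is attained by a new algorithm and can be polynomially smaller than the other two. Our lower bound shows that no further polynomial improvement is possible for any $m,K,T,\varepsilon$, even with linear rewards. In particular, privacy creates a $T^{2/3}$ regime, and it can cost a power of $K$ even at $\varepsilon=1$.

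## 1 Introduction

A bandit algorithm that serves a new user in each round can leak that user's feedback through its later choices. Differential Privacy (Dwork et al., 2006) limits this leak. For Multi-Armed Bandits (MAB), its price is well understood. With $m$ arms, the minimax regret is $\tilde\Theta(\min\{T,\sqrt{mT}+m/\varepsilon\})$ (Sajed & Sheffet, 2019; Azize & Basu, 2022; Luu, 2026). Privacy thus adds a term that does not grow polynomially with the horizon.

In CSB, the learner plays up to $K$ base arms at once and observes all their outcomes. Without privacy, the minimax regret for linear rewards is $\tilde\Theta(\min\{KT,\sqrt{mKT}\})$ (Kveton et al., 2015). Chen et al. (2020) introduced private CSB and proved a regret bound $\tilde O(mK/\Delta+mK/\varepsilon)$ for $B_1=1$ and gap $\Delta$. Its gap-free counterpart is $\tilde O(\sqrt{mKT}+mK/\varepsilon)$.

On the other side, the MAB lower bound gives a privacy term $m/\varepsilon$, and a standard packing argument gives $K^2/\varepsilon$. For $m\ge K^2$, a factor of $K$ separates these from the upper bound.

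**Main Difficulty:** The term $mK/\varepsilon$ arises from releasing a private estimate of every base arm, but a learner only has to release its actions. It could select one good super arm with the exponential mechanism. Done directly, this saves nothing: there may be $e^{\Omega(K)}$ candidates, and a single user may affect all $K$ arms of a candidate.

A lower bound faces the opposite obstacle. One super arm carries only $\tilde O(K)$ bits, too few for a packing argument to reach $mK/\varepsilon$. We must force the learner to reveal many good super arms, although it may play only one in the end.

**Our Contributions:** We prove that the minimax regret is $\tilde\Theta(B_1\Phi)$. Table 1 lists the resulting regimes in one parameter range.

**(1)** For every decision set, we privately find a super arm with expected gap $\tilde O(\sqrt{mK/n}+(m+K^2)/(\varepsilon n))$ in $\tilde O(n)$ rounds. Committing to it gives the middle entry of $\Phi$. For example, take $m\ge K^2$, $\varepsilon\le K^{-1/2}$ and $T=m/\varepsilon$. The earlier guarantee is then no better than the trivial bound $KT$, while ours is $\tilde O(\sqrt K\,T)$.

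**(2)** We prove a lower bound $\Omega(\Phi/\ln(m/K))$, and $\Omega(\Phi)$ when $m\ge K^2$. For example, at $\varepsilon=1$, $m=K^2$ and $T=K^{5/2}$, the private minimax regret is $\Omega(K^3)$ and the non-private one is $\tilde O(K^{11/4})$.

| Horizon | Minimax regret, up to logarithms |
|---|---|
| $T\le m/(K\varepsilon)$ | $KT$ |
| $m/(K\varepsilon)\le T\le m/(K\varepsilon^3)$ | $\sqrt{mKT/\varepsilon}$ |
| $m/(K\varepsilon^3)\le T\le m\sqrt{K/\varepsilon^3}$ | $(mK^2)^{1/3}T^{2/3}$ |
| $m\sqrt{K/\varepsilon^3}\le T\le mK/\varepsilon^2$ | $mK/\varepsilon$ |
| $T\ge mK/\varepsilon^2$ | $\sqrt{mKT}$ |

*Table 1. The five regimes for $B_1=1$, $m\ge K^2$ and $1/K\le\varepsilon\le1$.*

Section 2 fixes the model. Section 3 gives the algorithms, Section 4 the lower bound, and Section 5 some open questions. The appendices contain the proofs.

### 1.1 Other Related Work

Chen et al. (2020, Theorem 9) also state a lower bound with privacy term $mK\ln T/\varepsilon$. It concerns consistent algorithms as $T\to\infty$, where this term is far below $\sqrt{mKT}$, so it does not settle the minimax regret. Its proof changes arms shared by all suboptimal super arms while counting the pulls of only one of them, and we do not rely on it. Later work treats private cascading bandits (Wang et al., 2021) and matroid bandits (Chandak et al., 2023).

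The closest result in form is due to Luu (2026), who finds non-additive rates, including $T^{2/3}$, for MAB under the weaker notion of *joint* DP. That lower bound, like ours, balances expensive exploration against commitment. Under the standard notion used here, the MAB rate is additive, so our new regimes come from the combinatorial structure.

We use the disjoint-path instance of Kveton et al. (2015), the packing method of Hardt & Talwar (2010), and the coupling of Karwa & Vadhan (2018), which Shariff & Sheffet (2018) brought to bandits. The new ingredients are the staged selection in Section 3.2 and the locking reduction in Section 4.1.

## 2 Preliminaries

We write $\gtrsim$, $\lesssim$ and $\asymp$ for relations that hold up to absolute constants.

### 2.1 Combinatorial Semi-Bandits

The decision set $\mathcal S$ is a family of subsets of $[m]$, called super arms, each of size at most $K\le m/2$. Outcome vectors $X_1,\dots,X_T\in[0,1]^m$ are drawn i.i.d. from an unknown distribution with mean $\mu$. Their coordinates may be dependent. In round $t$, the learner plays $S_t\in\mathcal S$ and observes $(X_{t,i})_{i\in S_t}$.

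The expected reward is $r_\mu(S)$. We use the assumptions of Chen et al. (2020).

**Assumption 1 ($B_1$-bounded smoothness).** For all $\mu,\mu'\in[0,1]^m$ and $S\in\mathcal S$, we have $|r_\mu(S)-r_{\mu'}(S)|\le B_1\sum_{i\in S}|\mu_i-\mu_i'|$.

**Assumption 2 (Monotonicity).** The function $r_\mu(S)$ is nondecreasing in each coordinate of $\mu$.

All bounds scale linearly with $B_1$, so we set $B_1=1$. *Linear* rewards are $r_\mu(S)=\sum_{i\in S}\mu_i$. With $\mathrm{opt}_\mu=\max_S r_\mu(S)$, the regret is

$$\mathrm{Reg}(T)=T\,\mathrm{opt}_\mu-\mathbb E\sum_{t=1}^T r_\mu(S_t).$$

The learner knows $\mathcal S$, $r$ and $T$, and its computation is unrestricted. The *minimax regret* is the supremum over $(\mathcal S,r)$ of the smallest worst-case regret of an $\varepsilon$-DP algorithm.

**Fact 1.** If $S$ maximizes $r_{\mu'}$ for some $\mu'\in[0,1]^m$, then $\mathrm{opt}_\mu-r_\mu(S)\le2K$ for every $\mu$.

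This holds because $r_\mu$ and $r_{\mu'}$ differ by at most $K$ on each super arm. Our algorithms first discard every super arm that is optimal for no mean vector. This preserves $\mathrm{opt}_\mu$ and bounds the regret of each round by $2K$.

### 2.2 Differential Privacy

For an outcome table $x\in([0,1]^m)^T$, let $\pi(s\mid x)$ be the probability that the algorithm plays the sequence $s\in\mathcal S^T$.

**Definition 1.** The algorithm is $\varepsilon$-DP if $\pi(s\mid x)\le e^\varepsilon\pi(s\mid x')$ for every $s$ and all tables $x,x'$ that differ in one row.

**Fact 2.** Fix $s$. If there are at most $d$ rounds $t$ in which $x_t$ and $x'_t$ differ on $s_t$, then an $\varepsilon$-DP algorithm satisfies $\pi(s\mid x)\le e^{\varepsilon d}\pi(s\mid x')$.

Indeed, $\pi(s\mid x)$ depends only on the entries observed along $s$. The other rows can therefore be replaced for free, after which Definition 1 is applied $d$ times.

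**Fact 3 (Exponential mechanism; McSherry & Talwar, 2007).** Suppose that changing one row changes each score $f(o)$, $o\in\mathcal O$, by at most $\sigma$. Drawing $o$ with probability proportional to $\exp(\varepsilon f(o)/(2\sigma))$ is $\varepsilon$-DP, and

$$\mathbb Ef(o)\ge\max f-\frac{2\sigma}{\varepsilon}\ln|\mathcal O|.$$

For the inequality, put $\theta=\varepsilon/(2\sigma)$. Then $\theta\,\mathbb Ef(o)$ equals $\ln\sum_o e^{\theta f(o)}$ minus the entropy of the draw.

## 3 Upper Bounds under DP

### 3.1 A Baseline Algorithm for Long Horizons

We first record the gap-free form of the guarantee of Chen et al. (2020). To keep the proof short, we replace their tree-based aggregation by doubling batches, as in Azize & Basu (2022). This subsection is not new.

> **Algorithm 1: Batched private CUCB**
>
> 1. Set $\Lambda=\ln(3mT^2)$ and $\gamma(b)=\sqrt{\Lambda/(2b)}+K\Lambda/(\varepsilon b)$. Initialize $\bar\mu_i=1$ for all $i$.
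> 2. In each round, play a maximizer of $r_{\bar\mu}$, with a fixed rule for ties.
> 3. Cut the observations of each arm into consecutive batches of sizes $1,2,4,\dots$. When arm $i$ completes a batch of size $b$, release the batch mean plus Laplace noise of scale $K/(\varepsilon b)$. Set $\bar\mu_i$ to this release plus $\gamma(b)$, clipped to $[0,1]$.

**Theorem 1.** *Algorithm 1 is $\varepsilon$-DP and has regret $O(\sqrt{mKT\Lambda}+mK\Lambda^2/\varepsilon)$.*

### 3.2 A New Algorithm for Intermediate Horizons

We partition the arms greedily. Having chosen $A_1,\dots,A_{j-1}$, let $S^{(j)}$ be a super arm with the most uncovered arms, and let $A_j$ be the set of those arms. Stop when every super arm is covered. Write $\kappa(i)$ for the size of the part containing arm $i$.

**Lemma 1.** *Every $S\in\mathcal S$ satisfies*

$$\sum_{i\in S}\kappa(i)^{-1/2}\le2\sqrt K,\qquad \sum_j\frac{|S\cap A_j|}{|A_j|}=\sum_{i\in S}\frac1{\kappa(i)}\le H:=1+\ln K.$$

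*Proof.* List the arms of $S$ by decreasing index of their part. If the $u$-th arm lies in $A_j$, then at least $u$ arms of $S$ were uncovered when $A_j$ was chosen. Hence $|A_j|\ge u$. Now sum over $u\le K$. ∎

A user assigned to $A_j$ has a large effect only on super arms that contain much of $A_j$. By Lemma 1, each super arm has few such parts, so naming them takes few bits. We select these parts first and then sample them more heavily. This lowers the sensitivity before we make choices that take many bits.

Let $D=\lfloor\log_2K\rfloor+1$ and define the *profile* of $S$ by

$$\Pi_\ell(S)=\Big\{j:\ 2^{-\ell}<\frac{|S\cap A_j|}{|A_j|}\le2^{1-\ell}\Big\}\quad(1\le\ell\le D),\qquad \Pi_{D+1}(S)=S.$$

Every part that meets $S$ belongs to exactly one of the first $D$ levels.

> **Algorithm 2: Select a profile, then commit**
>
> **Input:** a real number $n>0$.
>
> **Initialize:** $\mathcal S_0=\mathcal S$ and $b_j=0$ for all $j$. Set $\sigma_\ell=\max\{K,2^{1-\ell}m\}/n$ for $\ell\le D$, and $\sigma_{D+1}=K/n$.
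>
> **For** stages $\ell=1,\dots,D+1$:
>
> 1. For each $j$ with $n|A_j|\ge m$, play $S^{(j)}$ for $n_j=\lceil n(|A_j|/m+b_j/K)\rceil$ rounds. For $i\in A_j$, let $\hat\mu_i$ be its average over these rounds. Set all other $\hat\mu_i$ to $0$.
> 2. For $o\in\mathcal O_\ell=\{\Pi_\ell(S):S\in\mathcal S_{\ell-1}\}$, let $f(o)=\max\{r_{\hat\mu}(S):S\in\mathcal S_{\ell-1},\ \Pi_\ell(S)=o\}$.
> 3. Draw $o_\ell$ with probability proportional to $\exp(\varepsilon f(o)/(2\sigma_\ell))$.
> 4. Let $\mathcal S_\ell=\{S\in\mathcal S_{\ell-1}:\Pi_\ell(S)=o_\ell\}$. If $\ell\le D$, set $b_j=2^{1-\ell}|A_j|$ for $j\in o_\ell$.
>
> Play $\hat S=o_{D+1}$ in all remaining rounds. If round $T$ is reached earlier, stop there.

**Theorem 2.** *For every $n>0$, Algorithm 2 is $\varepsilon$-DP.*

**Theorem 3.** *Let $\lambda=\ln(2m)$. Run to completion, the stages of Algorithm 2 take at most $6(D+1)n$ rounds, and*

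$$\mathbb E\big[\mathrm{opt}_\mu-r_\mu(\hat S)\big]\lesssim\lambda^{3/2}\sqrt{\frac{mK}{n}}+\lambda^3\,\frac{m+K^2}{\varepsilon n}.$$

*With $n=(mT^2/K)^{1/3}+\sqrt{(m+K^2)T/(\varepsilon K)}$,*

$$\mathrm{Reg}(T)\lesssim\lambda^3\Big((mK^2T^2)^{1/3}+\sqrt{K(m+K^2)T/\varepsilon}\Big).$$

Both algorithms also have regret at most $2KT$. Choosing the one with the smaller bound gives regret $O(\Phi\ln^3(2mT))$.

## 4 Lower Bounds under DP

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For all $K,T\ge1$, $m\ge2K$ and $\varepsilon>0$, there is a decision set with linear rewards on which every $\varepsilon$-DP algorithm has worst-case regret at least $c\,\Phi/\ln(m/K)$. If $m\ge K^2$, the bound improves to $c\,\Phi$.*

The idea is to attach a long secret key to each action. Playing the action without its key costs order $K$ per round. A non-private learner reads the key in one round, but a private learner needs order $K/\varepsilon$ rounds before it can use the key. With regret well below $mK/\varepsilon$, it can unlock only a short list of actions, and all other exploration is expensive.

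### 4.1 Locking a Decision Set

Fix positive integers $k,L$ and put $M=64L$. Let $\mathcal G$ be a family of sets of size at most $k$, on at most $kM$ *value arms*. Call the elements of $[k]\times[M]$ *cells*.

**Definition 2.** A *lock* for $\mathcal G$ is a map $\phi:\mathcal G\to[M]^k$ such that the sets $C(g)=\{(\ell,\phi_\ell(g)):\ell\in[k]\}$ of any $L$ distinct members $g$ together cover at least $Lk/2$ cells.

The *locked problem* adds two *key arms*, $(c,0)$ and $(c,1)$, for each cell $c$. Its super arms are

$$g\cup\{(c,w_c):c\in C(g)\},\qquad g\in\mathcal G,\quad w\in\{0,1\}^{C(g)}.$$

It has at most $3kM$ arms, super arms of size at most $2k$, and linear rewards. Given a hidden key $v\in\{0,1\}^{[k]\times[M]}$, arm $(c,b)$ always has outcome $\mathbf 1\{b=v_c\}$.

Write $(g_t,w_t)$ for the choice in round $t$, and let $W_t$ be the number of cells $c\in C(g_t)$ with $w_{t,c}\ne v_c$. The regret equals the regret of $(g_t)$ on the value arms plus $\mathbb E\sum_tW_t$.

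Fix an $\varepsilon$-DP algorithm whose worst-case regret on the locked problem is $R$, and set

$$q=\max\{1,\ 256R/(kL)\}.\tag{1}$$

For the analysis only, we maintain a *list* of members of $\mathcal G$, initially empty. Let $\xi_1,\dots,\xi_T$ be i.i.d. Bernoulli$(1/q)$ variables, independent of the run.

- Round $t$ is *fresh* if the list has fewer than $L$ members and does not contain $g_t$.
- If round $t$ is fresh and $\xi_t=1$, then $g_t$ is appended at the end of the round.

The list *fills* if it reaches $L$ members. Let $F$ be the set of fresh rounds. Since $\sum_{t\in F}\xi_t\le L$ and $\xi_t$ is independent of the event $\{t\in F\}$,

$$\mathbb E|F|\le Lq.\tag{2}$$

**Lemma 2 (Locking).** *Suppose $k\ge96$ and $\varepsilon q\le k/1024$. Fix any distribution of the value outcomes and draw $v$ uniformly. With probability at least $7/8$, the list does not fill and $|F|\le32Lq$.*

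On this event, all but $32Lq$ rounds are spent on fewer than $L$ members of $\mathcal G$, however large $T$ is.

### 4.2 The Hard Instances

**Blocks.** Here $\mathcal G$ consists of $M$ disjoint blocks $V_1,\dots,V_M$ of $k$ arms each. All arms in a block share one Bernoulli outcome, and different blocks are independent. The map $\phi(V_j)=(j,\dots,j)$ is a lock. The locked problem is a path problem with $M$ parallel branches, each made of $k$ edges followed by $k$ pairs of parallel edges.

By Lemma 2, a typical block is sampled only $O(q)$ times, so a small increase in its mean goes unnoticed. This gives the terms $(mK^2T^2)^{1/3}$ and $\sqrt{mKT/\varepsilon}$.

**Words.** Here $\mathcal G=[M]^h$ with $h=\lfloor k/\ln M\rfloor$. A word $g$ is identified with the set of value arms $\{(\ell,g_\ell):\ell\in[h]\}$. There is a hidden word $z$, and value arm $(\ell,y)$ has outcome $Y_t\mathbf 1\{y=z_\ell\}$, where $Y_t\sim\mathrm{Bernoulli}(\eta)$.

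A short list of words reveals few coordinates of $z$, so the others must be learned privately in fresh rounds. This gives the term $\sqrt{K^3T/\varepsilon}$, up to a logarithm. A lock exists by the usual probabilistic construction of expanders.

**Lemma 3.** *Every family with $|\mathcal G|\le e^k$ has a lock.*

*Proof.* Choose all $\phi_\ell(g)$ independently and uniformly. Expose the $Lk$ cells of $L$ fixed distinct members one at a time. Each repeats an earlier cell with conditional probability at most $L/M=1/64$. The probability of more than $Lk/2$ repeats is therefore at most $2^{Lk}64^{-Lk/2}=4^{-Lk}$. There are at most $e^{Lk}<4^{Lk}$ choices of the members. ∎

## 5 Conclusion and Future Work

Up to logarithms, the minimax regret of private CSB is always attained by private CUCB or by profile selection followed by commitment. The privacy term $mK/\varepsilon$ of Chen et al. (2020) can be improved in the worst case exactly as far as the first two entries of $\Phi$ allow.

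Three questions remain open. Algorithm 2 enumerates the decision set, and we do not know whether polynomially many oracle calls suffice for its rate. Our hard instances have dependent outcomes, so independent arms may admit a smaller rate. Finally, Lemma 2 uses pure DP, and the rate under $(\varepsilon,\delta)$-DP may differ.

## Appendices

### A Proof of Theorem 1

The releases determine the actions. Fix a sequence of releases. Its density is a product of Laplace densities, and changing one row changes at most $K$ factors, each by a ratio of at most $e^{\varepsilon/K}$. This proves privacy.

By Hoeffding's inequality and the Laplace tail, a given release from a batch of size $b$ misses its mean by more than $\gamma(b)$ with probability at most $3e^{-\Lambda}$. There are at most $mT$ possible releases, so all are accurate with probability at least $1-1/T$.

On that event $\bar\mu\ge\mu$. Monotonicity and smoothness then bound the regret of round $t$ by $\sum_{i\in S_t}(\bar\mu_i-\mu_i)$. After $u\ge1$ observations of an arm, its last completed batch has size at least $u/4$. Let $T_i$ count the observations of arm $i$, so that $\sum_iT_i\le KT$. By Cauchy–Schwarz,

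$$\mathrm{Reg}(T)\le2K+m+\mathbb E\sum_i\sum_{u=1}^{T_i}2\gamma(u/4)\lesssim m+\sqrt{mKT\Lambda}+\frac{mK\Lambda^2}{\varepsilon}.$$

If $m\le KT$, then $m\le\sqrt{mKT}$. Otherwise $\mathrm{Reg}(T)\le2KT\le2\sqrt{mKT}$. ∎

### B Proofs of Theorems 2 and 3

**Privacy.** Consider a round of stage $\ell$ assigned to part $A_j$. Its row affects only the estimates in $A_j$, each by at most $1/n_j$. It therefore changes $r_{\hat\mu}(S)$ by at most $|S\cap A_j|/n_j$. For $S\in\mathcal S_{\ell-1}$ there are two cases.

- If $b_j>0$, then $|S\cap A_j|\le b_j$ and $n_j\ge nb_j/K$. The change is at most $K/n$.
- If $b_j=0$, then $j$ is in none of the first $\ell-1$ levels of $S$. Thus $|S\cap A_j|\le2^{1-\ell}|A_j|$, and the change is at most $2^{1-\ell}m/n$. When $\ell=D+1$, the intersection is empty and there is no change.

Every score therefore has sensitivity at most $\sigma_\ell$.

The sequence $(o_1,\dots,o_{D+1})$ determines all actions and all stage boundaries. If the horizon cuts the stages short, pad the table with zero rows to define this sequence. Its probability is a product with one factor per stage, and each row enters at most one factor. Fact 3 proves Theorem 2.

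**Length.** In stage $\ell$, every $S\in\mathcal S_{\ell-1}$ satisfies $b_j\le2|S\cap A_j|$ for all $j$. Hence $\sum_jb_j\le2K$. Each number rounded up in step 1 is at least $1$, so the stage takes at most

$$2n\sum_j\Big(\frac{|A_j|}m+\frac{b_j}K\Big)\le6n$$

rounds.

**Estimation error.** Condition on the earlier stages, and let

$$Z=\max_i\sqrt{n\kappa(i)/m}\;|\hat\mu_i-\mu_i|,$$

where $i$ ranges over the covered arms. An unsampled arm contributes at most $1$. A sampled arm in $A_j$ contributes at most $\sqrt{n_j}\,|\hat\mu_i-\mu_i|$. Hoeffding's lemma and the sub-Gaussian maximal inequality, which needs no independence across arms, give $\mathbb EZ\le1+\sqrt{\lambda/2}$. By smoothness and Lemma 1,

$$\max_{S\in\mathcal S}|r_{\hat\mu}(S)-r_\mu(S)|\le2Z\sqrt{mK/n}.\tag{3}$$

**Selection error.** For $\ell\le D$, Lemma 1 gives $|\Pi_\ell(S)|\le\min\{K,2^\ell H\}$. There are at most $m$ parts, so

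$$\ln|\mathcal O_\ell|\le\min\{K,2^\ell H\}\ln(m+1).$$

Also $\ln|\mathcal O_{D+1}|\le K\ln(m+1)$. In every stage, therefore,

$$\sigma_\ell\ln|\mathcal O_\ell|\le\frac{(K^2+2mH)\lambda}{n}.\tag{4}$$

Let $U_\ell=\max_{S\in\mathcal S_\ell}r_\mu(S)$. By (3), $\max f$ is within $2Z\sqrt{mK/n}$ of $U_{\ell-1}$, and $f(o_\ell)$ is within the same distance of $U_\ell$. Fact 3 and (4) give

$$\mathbb E[U_{\ell-1}-U_\ell]\le4\big(1+\sqrt{\lambda/2}\big)\sqrt{\frac{mK}n}+\frac{2(K^2+2mH)\lambda}{\varepsilon n}.$$

We have $U_0=\mathrm{opt}_\mu$, $U_{D+1}=r_\mu(\hat S)$ and $D+1,H\lesssim\lambda$. Summing over the stages proves the bound on the expected gap.

Finally,

$$\mathrm{Reg}(T)\le12(D+1)Kn+T\,\mathbb E[\mathrm{opt}_\mu-r_\mu(\hat S)].$$

Substituting the stated value of $n$ proves Theorem 3. ∎

### C Proof of Lemma 2

By (2) and Markov's inequality, $\mathbb P(|F|>32Lq)\le1/32$. By independence and (1),

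$$\mathbb E\sum_t\xi_tW_t\le R/q\le Lk/256,$$

so $\mathbb P(\sum_t\xi_tW_t>Lk/8)\le1/32$. It suffices to prove $\mathbb P(G)\le1/16$ for

$$G=\Big\{\text{the list fills},\quad|F|\le32Lq,\quad\sum_t\xi_tW_t\le Lk/8\Big\}.$$

**Censoring.** Let $\mathbb Q$ be the law of a modified interaction in which the algorithm receives all-zero feedback in fresh rounds and true feedback otherwise. This is well defined, because freshness of round $t$ depends only on $g_1,\dots,g_t$ and $\xi_1,\dots,\xi_{t-1}$. We still measure $W_t$ against the true key $v$.

Fix $v$, the outcome table $x$ and the marks $\xi$. An action sequence $s$ then determines $F$ and whether $G$ occurs. Its conditional probability is $\pi(s\mid x)$ under $\mathbb P$. Under $\mathbb Q$ it is $\pi(s\mid x')$, where $x'$ is $x$ with the rows in $F$ set to zero. Apply Fact 2, sum over the sequences in $G$, and average over $(v,x,\xi)$. This gives

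$$\mathbb P(G)\le e^{32\varepsilon Lq}\,\mathbb Q(G)\le e^{Lk/32}\,\mathbb Q(G).$$

**Guessing the key.** Under $\mathbb Q$, until the list fills, the feedback depends on $v$ only through the cells of listed members. We may therefore postpone drawing $v_c$ until the first time a member covering $c$ is appended.

At that moment the guess $w_{t,c}$ has already been made, so it is wrong with conditional probability $1/2$. The error indicators of these guesses, taken in order, are independent fair bits. We extend the sequence by further independent fair bits when it ends.

If the list fills, Definition 2 guarantees at least $N=\lceil Lk/2\rceil$ such guesses. All their errors are counted in $\sum_t\xi_tW_t$. By Hoeffding's inequality,

$$\mathbb Q(G)\le\Pr\big(\mathrm{Bin}(N,1/2)\le N/4\big)\le e^{-N/8}\le e^{-Lk/16}.$$

Hence $\mathbb P(G)\le e^{-Lk/32}\le e^{-3}<1/16$. ∎

### D Proof of Theorem 4

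We begin with a standard two-point bound. Consider the block problem, either without a lock or locked with a fixed key. Let $\mathbb P_0$ be the law of the run when every block has mean $1/2$. Let $N_j$ count the rounds that use block $V_j$.

**Lemma 4.** *Suppose $0<u\le T/2$ and an $\varepsilon$-DP algorithm satisfies $\mathbb P_0(N_j\le u)\ge1/2$ for some $j$. Then its worst-case regret is at least*

$$\frac{kT}{48}\min\Big\{1,\ \max\Big\{\frac1{\sqrt u},\frac1{\varepsilon u}\Big\}\Big\}.$$

*Proof.* Let $\eta$ be $1/8$ times the displayed minimum. Let $\mathbb P_j$ be the law when the mean of block $j$ is raised to $1/2+\eta$. We claim that $\mathbb P_j(N_j\le u)\ge1/3$. At least one of two cases holds.

*Case 1: $\eta\le1/(8\sqrt u)$.* The event is determined by the algorithm's coins, the other blocks, and the first $\lfloor u\rfloor$ samples from block $j$. The relative entropy between the two laws of these variables is at most

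$$-\tfrac u2\ln(1-4\eta^2)\le3u\eta^2\le3/64.$$

By Pinsker's inequality, the probability of the event changes by less than $1/6$.

*Case 2: $\eta\le1/(8\varepsilon u)$.* Draw a table $x$ under $\mathbb P_0$. Independently in each round, overwrite block $j$ with ones with probability $2\eta$. The resulting table $x'$ has the law required for $\mathbb P_j$.

For a fixed sequence $s$ with $N_j\le u$, the number $d$ of overwritten rounds that use block $j$ is independent of $x$ and has mean at most $2\eta u$. Fact 2 and Jensen's inequality give

$$\mathbb P_j(s)\ge\mathbb P_0(s)\,\mathbb Ee^{-\varepsilon d}\ge e^{-1/4}\,\mathbb P_0(s).$$

Summing over $s$ proves the claim, since $e^{-1/4}/2>1/3$.

Under $\mathbb P_j$, each round that avoids block $j$ costs at least $k\eta$. The regret is therefore at least $(T-u)k\eta/3\ge Tk\eta/6$. ∎

Let $R^*$ be the minimax regret restricted to linear rewards. We bound it with three decision sets, leaving any spare arms unused.

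**Step 1: Blocks without a lock.** Take $M_0=\lfloor m/K\rfloor\ge2$ blocks of size $K$, and let $u=T/(\lfloor M_0/2\rfloor+1)\le T/2$. At most half the blocks can have $N_j>u$, so some $j$ satisfies the hypothesis of Lemma 4. Since $u\asymp KT/m$,

$$R^*\gtrsim\min\{KT,\ \sqrt{mKT}+m/\varepsilon\}.\tag{5}$$

This gives $R^*\gtrsim\Phi$ if $K<96^2$ or $KT\le m$. From now on assume $K\ge96^2$ and $KT>m$. Then (5) also gives $R^*\gtrsim m$.

Set

$$k=\lfloor K/96\rfloor,\qquad L=\lfloor m/(192k)\rfloor,\qquad M=64L.$$

Then $k\ge96$, $L\ge1$, $2k\le K$ and $3kM\le m$, so the locked problems are admissible. Also $k\asymp K$, $kL\asymp m$ and $M\le64m/K$.

In Steps 2 and 3, fix an $\varepsilon$-DP algorithm for the locked problem at hand with worst-case regret $R\le2R^*$. Define $q$ by (1) and put $\bar R=kLq$. Since $R^*\gtrsim m$,

$$R\le\bar R\lesssim R^*,\qquad q\asymp\bar R/m.$$

If $\varepsilon q>k/1024$, then $\bar R\gtrsim mK/\varepsilon$, and the conclusion of the step holds at once. We may therefore assume that Lemma 2 applies.

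**Step 2: Locked blocks.** We show that

$$R^*\gtrsim\min\Big\{KT,\ \frac{mK}\varepsilon,\ (mK^2T^2)^{1/3}+\sqrt{\frac{mKT}\varepsilon}\Big\}.\tag{6}$$

If $2q>T/2$, then $\bar R\gtrsim mT\ge KT$. So assume $2q\le T/2$.

Give every block mean $1/2$ and draw the key uniformly. On the event of Lemma 2, every round that uses a block outside the final list is fresh. The number of blocks with $N_j>2q$ is then at most

$$L+\frac{32Lq}{2q}=17L.$$

Averaged over $j$ and $v$, the probability of $N_j\le2q$ is thus at least $\frac78\cdot\frac{47}{64}>\frac12$. Fix $j$ and $v$ attaining at least this average. Lemma 4 with $u=2q$ gives

$$\bar R\gtrsim KT\min\Big\{1,\ \max\Big\{\sqrt{\frac m{\bar R}},\ \frac m{\varepsilon\bar R}\Big\}\Big\}.$$

Either $\bar R\gtrsim KT$, or both $\bar R^3\gtrsim mK^2T^2$ and $\bar R^2\gtrsim mKT/\varepsilon$. This proves (6).

**Step 3: Locked words.** Assume $m<K^2$. We show that

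$$R^*\gtrsim\frac1{\ln(m/K)}\min\Big\{KT,\ \frac{mK}\varepsilon,\ \sqrt{\frac{K^3T}\varepsilon}\Big\}.\tag{7}$$

Here $1<\ln M\le\ln(64K)\le k$. So $h=\lfloor k/\ln M\rfloor$ satisfies $1\le h\le k$ and $h\gtrsim K/\ln(m/K)$. Since $M^h\le e^k$, Lemma 3 provides a lock. Draw $z$ and $v$ independently and uniformly, and set

$$\eta=\min\{1,\ h/(32\varepsilon Lq)\}.$$

Let $\hat z_\ell$ be the most frequent symbol among $g_{1,\ell},\dots,g_{T,\ell}$, with a fixed rule for ties. Say that the run *succeeds* if $\hat z$ and $z$ agree in at least $h/2$ coordinates.

By Lemma 2, applied for each $z$, the list fills with probability at most $1/8$. The variable $Y_t$ is independent of $\{t\in F\}$, so (2) gives $\mathbb E\sum_{t\in F}Y_t\le\eta Lq$. By Markov's inequality,

$$\mathbb P(\text{success})\le\tfrac18+\tfrac18+\mathbb P(G'),\tag{8}$$

where

$$G'=\Big\{\text{success},\quad\text{the list does not fill},\quad\sum_{t\in F}Y_t\le8\eta Lq\Big\}.$$

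Let $\mathbb Q'$ be the law of the interaction in which only the *value* outcomes of fresh rounds are replaced by zero. This changes a row only if it is fresh and has $Y_t=1$. Fixing $(z,v,Y,\xi)$ and applying Fact 2 as in Appendix C, we get

$$\mathbb P(G')\le e^{8\varepsilon\eta Lq}\,\mathbb Q'(G')\le e^{h/4}\,\mathbb Q'(G').\tag{9}$$

To bound $\mathbb Q'(G')$, fix $v$, $Y$, $\xi$ and the algorithm's coins. The censored run is now a function of $z$. Fix also a set $I\subseteq[h]$ and the coordinates of $z$ outside $I$.

*Claim.* At most $L^{|I|}$ values of $z_I$ produce a run in which the list does not fill and $\hat z_I=z_I$.

For such a $z$ and each $\ell\in I$, let $p_\ell$ be the position of the first listed word whose $\ell$-th symbol is $z_\ell$. Set $p_\ell=L$ if there is none. Suppose two such words $z,z'$ have the same vector $p\in[L]^I$. We show by induction on the rounds that their runs coincide.

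In a fresh round, the feedback does not depend on the hidden word. Any other round plays a listed word $g$, say in position $i<L$. Consider $\ell\in I$.

- If $p_\ell>i$, then $g_\ell$ equals neither $z_\ell$ nor $z'_\ell$.
- If $p_\ell\le i$, then $z_\ell$ and $z'_\ell$ both equal the $\ell$-th symbol of the word in position $p_\ell$, which is common to the two runs.

In both cases the feedback agrees, and it also agrees outside $I$. The runs therefore yield the same $\hat z$, so $z_I=\hat z_I=z'_I$. This proves the claim.

A union bound over sets $I$ of size $\lceil h/2\rceil$ gives

$$\mathbb Q'(G')\le2^h(L/M)^{h/2}=4^{-h}.$$

By (9), $\mathbb P(G')\le(e^{1/4}/4)^h<1/3$. By (8), the run fails with probability at least $5/12$.

If $\hat z_\ell\ne z_\ell$, then coordinate $\ell$ is wrong in at least $T/2$ rounds, each costing $\eta$. Hence

$$\bar R\ge R\ge\frac5{12}\cdot\frac h2\cdot\frac{\eta T}2\gtrsim hT\min\Big\{1,\frac{hk}{\varepsilon\bar R}\Big\}.$$

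Thus $\bar R\gtrsim\min\{hT,\ h\sqrt{kT/\varepsilon}\}$, which proves (7).

**Step 4: Combining the bounds.** For nonnegative numbers, $\min\{a,b+c\}\le\min\{a,b\}+\min\{a,c\}$ and $\sqrt{a+b}\le\sqrt a+\sqrt b$. Therefore

$$
\begin{aligned}
\Phi\le{}&\min\{KT,\sqrt{mKT}\}\\
&+\min\Big\{KT,\ \frac{mK}\varepsilon,\ (mK^2T^2)^{1/3}+\sqrt{\frac{mKT}\varepsilon}\Big\}\\
&+\min\Big\{KT,\ \frac{mK}\varepsilon,\ \sqrt{\frac{K^3T}\varepsilon}\Big\}.
\end{aligned}
$$

By (5) and (6), the first two terms are $O(R^*)$. If $m\ge K^2$, the third is at most the second. Otherwise it is $O(R^*\ln(m/K))$ by (7). There are finitely many decision sets, so one of them attains $R^*$. This proves Theorem 4. ∎
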